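# A Randomized Perturbational Algorithm with Optimal Error Estimates for Systems of Multivalued Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a system of multivalued mixed variational inequalities in a Hilbert space whose data are known only through a convergent sequence of approximations. The operators are Lipschitz continuous and strongly monotone in their first argument, and the couplings are Hausdorff Lipschitz with closed values. The constants are common to all approximations and satisfy a small-gain condition. Each approximate system is solved by a generalized $f$-projection iteration started from the output of an earlier stage. That stage is chosen using one random number and the distances between the approximations received so far. The outputs always converge strongly to a solution. If the approximations do not depend on the random number, then the mean error at stage $n$ is at most a constant times the sum of the stopping tolerance and the largest data error from that stage on. No summability, knowledge of the errors, or logarithmic factor is needed. The corresponding $L^p$ estimates are of optimal order for all $1\le p<\infty$, and no deterministic method has a uniform error estimate of any order. The proof rests on an online embedding of any sequence in a metric space into a random tree which enlarges the diameter of each time interval, in mean, by at most a universal factor.

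## 1. Introduction

Mixed variational inequalities model equilibria in which a nonsmooth convex cost appears together with a constraint. Wu and Huang [1] introduced the generalized $f$-projection operator, which turns them into fixed point problems. In computations, the constraint set and the operators are usually replaced by approximations. One then needs to know whether an algorithm still converges, and how far its iterates are from their limit.

Li and Li [2] introduced a system of two mixed variational inequalities coupled through multivalued mappings, and solved it for exact data. They also gave a perturbational algorithm that uses sets $K_n$ converging to the constraint set $K$ in the Hausdorff distance, at an arbitrary and unknown speed. That algorithm treats only the single-valued special case, where the solution is unique. In the multivalued system, small errors can carry the iterates a long way along the solution set.

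The same difficulty occurs in fixed point theory. Ostrowski [3] proved that the iteration of a single-valued contraction tolerates all vanishing errors, with an estimate that is linear in the errors. For the multivalued contractions of Nadler [4], Lim [5] proved a linear estimate for the distance between fixed point *sets*. Reich and Zaslavski [6] proved convergence of inexact iterations to a fixed *point* when the errors are summable. It is known in computable analysis that convergent input can be turned into convergent output by revising earlier decisions (see [7, Corollary 2.8]), but this principle gives no error estimate.

In this paper we obtain a linear estimate in the multivalued case, and we show that randomization is indispensable for it. We assume that the exact and approximate systems satisfy the monotonicity and Lipschitz hypotheses of [2] with common constants such that $\tau_1\tau_2\xi_1\xi_2<\mu_1\mu_2$. Let $\delta_n\to0$ be the largest data error from stage $n$ on, and let $\varepsilon_n\downarrow0$ be arbitrary tolerances. Our algorithm needs the mutual distances of the approximations, but not $\delta_n$. Its outputs $w_n$ converge to a solution $w_\infty$, and for each fixed sequence of approximations
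$$\mathbb E\sup_{m\ge n}\|w_m-w_\infty\|\le C(\delta_n+\varepsilon_n).$$
The same holds for multivalued contractions with a common constant on any complete metric space. Section 5 proves that the order of the estimates is optimal, that deterministic methods admit no uniform estimate, and that the strict inequality between the constants cannot be relaxed.

The main tool is Theorem 12, which to our knowledge is also new. Random tree embeddings were developed by Bartal [8]. For general metrics they lose a logarithmic factor, and they have been studied online in [9]. Gupta et al. [10] obtained a constant factor for outerplanar graphs given in advance. Our merging step resembles their decomposition by paths that are much longer than their chords. The new point is to make the random cuts without knowing the future. Randomizing each dyadic scale separately would cost the same amount at every scale and so produce a logarithm. We instead charge all scales to a single scalar recursion.

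## 2. Preliminaries

Let $H$ be a real Hilbert space and $\mathbb N=\{0,1,\dots\}$. For a metric space $(X,d_X)$, we write $C(X)$ for the family of nonempty closed subsets and $\mathcal H$ for the Hausdorff distance. Throughout, $f:H\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. Every constraint set is closed and convex and contains a point where $f$ is finite.

**Definition 1** (see [1]). For $\rho>0$, the generalized $f$-projection $P_K^{f,\rho}z$ is the minimizer of $\|z-x\|^2+2\rho f(x)$ over $x\in K$.

**Lemma 2** (see [1] and [2, Lemmas 2 and 3]). *The mapping $P_K^{f,\rho}$ is well defined and nonexpansive. A point $x\in K$ equals $P_K^{f,\rho}z$ if and only if*
$$\langle x-z,y-x\rangle+\rho f(y)-\rho f(x)\ge0,\qquad\forall y\in K.\tag{1}$$

A uniformly continuous convex function $f:H\to\mathbb R$ is Lipschitz continuous. Indeed, if its increments over distance $r$ are at most $1$, then convexity bounds its slopes by $1/r$. For such $f$ we have the following version of the classical square-root estimate for projections.

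**Lemma 3.** *If $f$ is $L$-Lipschitz on $H$ and $\mathcal H(K,K')<\infty$, then*
$$\|P_K^{f,\rho}z-P_{K'}^{f,\rho}z\|^2\le\big(\operatorname{dist}(z,K)+\operatorname{dist}(z,K')+4\rho L\big)\mathcal H(K,K').$$

*Proof.* Call the two projections $x$ and $x'$. Taking in (1) the point of $K$ nearest to $x'$ gives
$$\langle x-z,x'-x\rangle+\rho f(x')-\rho f(x)\ge-(\|x-z\|+\rho L)\mathcal H(K,K').$$
Adding the symmetric inequality, we get
$$\|x-x'\|^2\le(\|x-z\|+\|x'-z\|+2\rho L)\mathcal H(K,K').$$
If $y$ is the point of $K$ nearest to $z$, then (1) and $\langle y-z,x-y\rangle\ge0$ give $\|x-y\|\le\rho L$. Hence $\|x-z\|\le\operatorname{dist}(z,K)+\rho L$, and likewise for $x'$. $\square$

**Definition 4.** A mapping $S:H\times H\to H$ is of *type* $(\mu,\gamma,\tau)$ if it is $\mu$-strongly monotone and $\gamma$-Lipschitz in the first argument and $\tau$-Lipschitz in the second. A mapping $\Phi:X\to C(X)$ is *$k$-Lipschitz* if $\mathcal H(\Phi(w),\Phi(w'))\le k\,d_X(w,w')$ for all $w,w'$. It is a *$k$-contraction* if, in addition, $0<k<1$.

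The residual $R(w)=\operatorname{dist}(w,\Phi(w))$ of a $k$-contraction is $(1+k)$-Lipschitz and vanishes exactly at the fixed points. A *Nadler step* replaces $w$ by a point $w'\in\Phi(w)$ with $d_X(w,w')\le k^{-1/2}R(w)$.

**Lemma 5** (cf. [4]). *A Nadler step multiplies the residual by at most $\sqrt k$. Any sequence of Nadler steps from $w$ has total length at most $cR(w)$, where $c=1/(\sqrt k-k)$. If $X$ is complete, there is a fixed point within $cR(w)$ of $w$.*

*Proof.* We have $R(w')\le\mathcal H(\Phi(w),\Phi(w'))\le\sqrt k\,R(w)$. The other assertions follow by summing a geometric series. $\square$

## 3. The System and the Perturbational Algorithm

Let $S,T:H\times H\to H$ and $E,F:H\to C(H)$. The problem of [2] is to find $w=(x,y,u,v)$ with $x,y\in K$, $u\in E(x)$ and $v\in F(y)$ such that
$$\begin{aligned}\langle S(x,v),z-x\rangle+f(z)-f(x)&\ge0,\qquad\forall z\in K,\\ \langle T(y,u),z-y\rangle+f(z)-f(y)&\ge0,\qquad\forall z\in K.\end{aligned}\tag{2}$$
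The perturbational algorithm of [2] concerns the case where $E$ and $F$ are the identity. We use the following assumption, in which all constants are positive.

**(A)** $S$ is of type $(\mu_1,\gamma_1,\tau_1)$, $T$ is of type $(\mu_2,\gamma_2,\tau_2)$, $E$ is $\xi_1$-Lipschitz, $F$ is $\xi_2$-Lipschitz, and
$$\tau_1\tau_2\xi_1\xi_2<\mu_1\mu_2.\tag{3}$$

Define $\nu>1$ by $\nu^4\tau_1\tau_2\xi_1\xi_2=\mu_1\mu_2$, and fix $\rho$ with $0<\rho<\min_i2\mu_i(1-1/\nu)/\gamma_i^2$. Put
$$\alpha_1=1,\qquad\alpha_3=\nu\xi_1,\qquad\alpha_2=\nu\tau_2\alpha_3/\mu_2,\qquad\alpha_4=\nu\xi_2\alpha_2,$$
so that $\nu\tau_1\alpha_4=\mu_1\alpha_1$. On $H^4$ define
$$\|w\|_*=\max\{\|x\|/\alpha_1,\ \|y\|/\alpha_2,\ \|u\|/\alpha_3,\ \|v\|/\alpha_4\},$$
$$\Phi(w)=\{P_K^{f,\rho}(x-\rho S(x,v))\}\times\{P_K^{f,\rho}(y-\rho T(y,u))\}\times E(x)\times F(y).\tag{4}$$

**Lemma 6.** *Under (A), $\Phi$ is a $k$-contraction for $\|\cdot\|_*$, with $k$ depending only on $\rho$ and the constants in (A). Its fixed points are the solutions of (2).*

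*Proof.* The last assertion follows from (1). The mapping $x\mapsto x-\rho S(x,v)$ has Lipschitz constant at most
$$(1-2\rho\mu_1+\rho^2\gamma_1^2)^{1/2}\le1-\rho\mu_1+\rho^2\gamma_1^2/2,$$
and similarly for $T$. In the weighted norms, the first two factors in (4) therefore have Lipschitz constants at most $1-\rho\mu_i+\rho^2\gamma_i^2/2+\rho\mu_i/\nu<1$, for $i=1,2$. The last two have Lipschitz constants at most $1/\nu$. Take $k$ to be the largest of these numbers. $\square$

Now let $(K_n,S_n,T_n,E_n,F_n)$, $n\in\mathbb N$, be approximate data, and give the exact data the index $\infty$. Let $\Phi_n$ be the corresponding mappings (4). We measure the distance between data by the pseudometric
$$\begin{aligned}\sigma(i,j)=\kappa(i,j)&+\sup_{x,y}\frac{\|S_i(x,y)-S_j(x,y)\|+\|T_i(x,y)-T_j(x,y)\|}{1+\|x\|+\|y\|}\\&+\sup_x\frac{\mathcal H(E_i(x),E_j(x))+\mathcal H(F_i(x),F_j(x))}{1+\|x\|},\end{aligned}\tag{5}$$
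where
$$\kappa(i,j)=\sup_z\frac{\|P_{K_i}^{f,\rho}z-P_{K_j}^{f,\rho}z\|}{1+\|z\|}.\tag{6}$$
When $f$ is real-valued and uniformly continuous, we also allow the simpler choice
$$\kappa(i,j)=\sqrt{\mathcal H(K_i,K_j)}.\tag{7}$$

We first describe the rule that assigns to each stage $t\ge1$ an earlier stage $\psi(t)$. Let $d$ be any metric on $\mathbb N$. For an interval of integers $I=[s,t]$, put
$$D(I)=D(s,t)=\max_{s\le i,j\le t}d(i,j).$$
This function increases with $I$ and is subadditive: $D(s,t)\le D(s,r)+D(r,t)$ for $s\le r\le t$. A *partition* of $[0,t]$ is a family of *cells* $[t_0,t_1],\dots,[t_{m-1},t_m]$ with $0=t_0<\dots<t_m=t$. For a partition $\mathcal P$, put
$$\ell(\mathcal P,s)=\sum_{I\in\mathcal P,\ \min I\ge s}D(I).$$

**Algorithm 7** (restart rule). Draw $\theta$ uniformly from $[0,1]$, once. Put $\mathcal P_0=\emptyset$, $g_0=\lambda_0=0$ and $Q_0=\{0\}$. For $t=1,2,\dots$, perform the following steps.

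*Step 1 (merging).* Put $\mathcal P_t^+=\mathcal P_{t-1}\cup\{[t-1,t]\}$. Look for a left endpoint $a$ of a cell of $\mathcal P_t^+$ with
$$\ell(\mathcal P_t^+,a)>2D(a,t).\tag{8}$$
If there is none, put $\mathcal P_t=\mathcal P_t^+$ and $g_t=0$. Otherwise call $t$ a *merging time*, and let $a_t$ be the least such endpoint. Obtain $\mathcal P_t$ by replacing the cells of $\mathcal P_t^+$ in $[a_t,t]$ by the single cell $B_t=[a_t,t]$, called a *block*. Put $g_t=D(B_t)>0$.

*Step 2 (firing).* Compute
$$\lambda_t=\max_{0\le s<t}\{\lambda_s+g_s-7D(s,t)\}.\tag{9}$$
A block $B_j$ with $j<t$ *fires* at time $t$ if it has not fired before and $\lambda_t\le\lambda_j+\theta g_j$. Let $b_t$ be the least of $t-1$ and the left endpoints of the blocks that fire at time $t$.

*Step 3 (restarting).* Put
$$\psi(t)=\min\{q\in Q_{t-1}:q\ge b_t\},\qquad Q_t=\{q\in Q_{t-1}:q\le\psi(t)\}\cup\{t\}.$$

The minimum exists because $t-1\in Q_{t-1}$. The number $\psi(t)$ depends only on $\theta$ and the restriction of $d$ to $[0,t]$. The partitions and the numbers $g_t,\lambda_t$ do not depend on $\theta$.

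Step 1 detects stretches in which the data have travelled far compared with their diameter. Step 3 bypasses such a stretch, and Step 2 delays the bypass by a random amount.

We state the main algorithm for arbitrary $k$-contractions $\Phi_n:X\to C(X)$, with residuals $R_n$, and an arbitrary pseudometric $\sigma$ on the indices.

**Algorithm 8.** Fix $o\in X$ and positive numbers $\varepsilon_n\downarrow0$. Run Algorithm 7 with the metric
$$d(i,j)=\sigma(i,j)+\varepsilon_i+\varepsilon_j\qquad(i\ne j).$$
At stage $n$, start from $w_{\psi(n)}$, or from $o$ if $n=0$. Perform Nadler steps for $\Phi_n$, chosen by any fixed rule, until the residual is at most $\varepsilon_n$. Call the result $w_n$.

For system (2) we take $X=(H^4,\|\cdot\|_*)$, $o=0$, and $\sigma$ as in (5). A Nadler step then consists of two generalized $f$-projections and two choices of almost nearest points. Each $w_n$ is a step function of $\theta$, so all the random variables below are measurable.

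## 4. Existence and Convergence Theorems

We begin with three lemmas on Algorithm 7. Write $h_t=\ell(\mathcal P_t,0)$ and $h_t^+=\ell(\mathcal P_t^+,0)$.

**Lemma 9.** *The following statements hold for $t\ge1$.*

(i) *$\ell(\mathcal P_t,s)\le2D(s,t)$ and $\ell(\mathcal P_t^+,s)\le3D(s,t)$ for $s\le t$.*

(ii) *$h_t+g_t\le h_t^+\le h_s+4D(s,t)$ for $s<t$.*

(iii) *If $j<t$ are merging times and $a_t<j$, then $g_j<3D(j,t)$.*

*Proof.* By (8), a merge at time $t$ lowers $\ell(\cdot,a)$ by more than $g_t$ for every $a\le a_t$. This gives the first inequality in (ii).

(i) For the first inequality, we may move $s$ to the next left endpoint of a cell of $\mathcal P_t$; if there is none, the sum is zero. If $t$ is a merging time and $s=a_t$, the sum equals $D(s,t)$. Otherwise (8) fails at $s$, and the inequality follows. For the second inequality, apply the first at time $t-1$ and add $D(t-1,t)$. The case $s=t$ is trivial.

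(ii) If a cell of $\mathcal P_t^+$ has $s$ in its interior, split it at $s$. This does not decrease the sum of the diameters. The cells now lying in $[0,s]$ are unions of cells of $\mathcal P_s$, so they contribute at most $h_s$. The right part of the split cell contributes at most $D(s,t)$. By (i), the other cells contribute at most $3D(s,t)$.

(iii) By monotonicity of $D$, we may assume that $t$ is the first merging time after $j$ with $a_t<j$. Then $\mathcal P_j\subset\mathcal P_t^+$, and $a=a_t$ is a left endpoint of a cell of $\mathcal P_j$. In particular, $a\le a_j$. We have
$$\ell(\mathcal P_j,a)\le2D(a,j)-g_j.$$
This is an equality if $a=a_j$. If $a<a_j$, it follows from the minimality of $a_j$ and the first sentence of the proof. Hence
$$2D(a,t)<\ell(\mathcal P_t^+,a)=\ell(\mathcal P_j,a)+\ell(\mathcal P_t^+,j)\le2D(a,t)-g_j+3D(j,t).\qquad\square$$

The next lemma says that every block fires promptly, while a time interval of small diameter has a small expected firing cost.

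**Lemma 10.** (i) *If $j$ is a merging time, $t>j$ and $3D(j,t)\ge g_j$, then $B_j$ has fired by time $t$, for every $\theta$.*

(ii) *For $s<t$, summing over the merging times $j\le s$,*
$$\sum_{j\le s}g_j\,\mathbb P\{B_j\text{ fires in }(s,t]\}\le7D(s,t).$$

*Proof.* (i) We may take $t$ to be the least time with $3D(j,t)\ge g_j$. It suffices to show that $\lambda_r\le\lambda_j$ for some $r\in(j,t]$. Suppose not. Then, for $r\in(j,t]$, the maximum defining $\lambda_r$ is not attained at any $s<j$, since that would give
$$\lambda_r\le\lambda_s+g_s-7D(s,j)\le\lambda_j.$$
We claim that
$$\lambda_r+h_r^+\le\lambda_j+g_j+h_j-3D(j,r),\qquad j<r\le t.\tag{10}$$
Let $s\in[j,r)$ attain the maximum defining $\lambda_r$. By Lemma 9(ii),
$$\lambda_r+h_r^+\le\lambda_s+g_s+h_s-3D(s,r).$$
If $s=j$, this is (10). If $s>j$, then (10) follows from $g_s+h_s\le h_s^+$, induction on $r$, and subadditivity of $D$.

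By Lemma 9(iii) and the minimality of $t$, no merging time $r\in(j,t)$ has $a_r<j$. Thus $\mathcal P_j\subset\mathcal P_t^+$, and so $h_t^+\ge h_j$. Now (10) gives $\lambda_t\le\lambda_j+g_j-3D(j,t)\le\lambda_j$, a contradiction.

(ii) Let $Z_j$ be the set of real numbers $z$ such that
$$\lambda_j\le z\le\lambda_j+g_j,\qquad z<\lambda_r\ \text{ for all }r\in(j,s],\qquad z\ge\min_{s<r\le t}\lambda_r.$$
The block $B_j$ fires in $(s,t]$ exactly when $\lambda_j+\theta g_j\in Z_j$. Hence the $j$th term of the sum is the Lebesgue measure of $Z_j$.

The sets $Z_j$ are disjoint: if $j<j'\le s$, every point of $Z_j$ is less than $\lambda_{j'}$, and no point of $Z_{j'}$ is. All their points are at most $\lambda_s+g_s$. By (9), all their points are at least $\lambda_s+g_s-7D(s,t)$. Their total measure is therefore at most $7D(s,t)$. $\square$

Join each $t\ge1$ to $\psi(t)$ by an edge of length $d(\psi(t),t)$. This defines a tree on $\mathbb N$ rooted at $0$, whose path metric we denote by $d_\theta$. By induction, $Q_t$ consists of $t$ and its ancestors. Moreover,
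$$Q_t\cap[0,r]\subset Q_r\qquad(r\le t).\tag{11}$$

**Lemma 11.** *For every $\theta$ and every $q\in Q_t$, one has $d_\theta(q,t)\le20D(q,t)$.*

*Proof.* Call an interval *thin* if its interior contains at most one point of $Q_t$. Intervals $[r-1,r]$ are thin, and so are subintervals of thin intervals.

A block that fires at a time $r\le t$ is thin. Indeed, it lies in $[b_r,r-1]$, which meets $Q_r$ only in $\psi(r)$, and (11) applies. By Lemmas 9(iii) and 10(i), a block absorbed in a merge at time $r$ has fired by time $r$. Thus every cell absorbed in a merge up to time $t$ is thin.

Replace each block of $\mathcal P_t$ by the cells from which it was formed, and intersect with $[q,t]$. This divides $[q,t]$ into thin intervals. We bound the sum of their diameters using Lemma 9(i).

- A cell $I\in\mathcal P_t$ lying in $[q,t]$ contributes at most $3D(I)$. Together these cells contribute at most $6D(q,t)$.
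- At most one cell of $\mathcal P_t$ has $q$ in its interior. It is a block $B_r$ with $r\le t$, and it contributes at most $\ell(\mathcal P_r^+,q)+D(q,t)\le4D(q,t)$.

The sum is therefore at most $10D(q,t)$.

The number $d_\theta(q,t)$ is the $d$-length of the increasing chain $Q_t\cap[q,t]$. Inserting the endpoints of the thin intervals does not shorten this chain. The enlarged chain crosses each thin interval $I$ in at most two steps, each of length at most $D(I)$. $\square$

**Theorem 12.** *For every metric $d$ on $\mathbb N$ and all $s<t$, the tree built by Algorithm 7 satisfies*
$$\mathbb E\max_{s\le i,j\le t}d_\theta(i,j)\le840\max_{s\le i,j\le t}d(i,j).\tag{12}$$
*If the sequence $0,1,2,\dots$ is Cauchy for $d$, then it is Cauchy for $d_\theta$ for every $\theta\in[0,1]$.*

*Proof.* Put $\delta=D(s,t)$ and $b=\min_{s<r\le t}b_r$. Then $b\le s$. Let $q$ be the least element of $Q_s\cap[b,s]$. For $r\in(s,t]$, (11) shows that $Q_{r-1}$ does not meet $[b,q)$, so $\psi(r)\ge q$. By induction, $q\in Q_r$ for all $r\in[s,t]$. Lemma 11 now gives
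$$\max_{s\le i,j\le t}d_\theta(i,j)\le40D(b,t)\le40\big(D(b,s)+\delta\big).\tag{13}$$

If $b<s$, then $b=a_j$ for a block $B_j$ that fires in $(s,t]$, and in particular $j<t$. Let $j^*$ be the last merging time in $(s,t)$ with $a_{j^*}<s$, if there is one. It does not depend on $\theta$. There are three cases.

1. Suppose $j\le s$. The block has not fired by time $s$, so Lemma 10(i) gives $3D(j,s)<g_j$. Hence $D(b,s)\le\frac43g_j$. By Lemma 10(ii), this case contributes at most $\frac{28}3\delta$ to $\mathbb E\,D(b,s)$.
2. Suppose $s<j<j^*$. Then $a_{j^*}<j$, and Lemma 9(iii) gives $D(b,s)\le g_j<3\delta$.
3. Suppose $j=j^*$. Then $D(b,s)\le g_{j^*}$. By Lemma 10(ii) for the interval $(j^*,t]$, this case contributes at most $7\delta$.

Thus $\mathbb E\,D(b,s)\le20\delta$, and (12) follows from (13).

Now assume the Cauchy property and fix $\theta$. Given $\eta>0$, choose $s_0$ with $3D(s_0,t)\le\eta$ for all $t\ge s_0$. A merging time $j>s_0$ with $g_j>\eta$ has $a_j<s_0$, so by Lemma 9(iii) there is at most one such time. Hence only finitely many blocks have $g_j>\eta$, and each fires at most once.

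For all large $s$, therefore, every block that fires after time $s$ has $g_j\le\eta$. In each of the three cases above, $D(b,s)\le\frac43g_j$. So (13) is at most $40(\frac43\eta+\frac13\eta)$ for all $t>s$. This completes the proof. $\square$

Theorem 12 yields a selection principle for arbitrary sets.

**Corollary 13.** *Let $A_0,A_1,\dots$ be nonempty subsets of a metric space $X$ at finite Hausdorff distances from each other, and let $\varepsilon_n\downarrow0$ be positive. One can choose $w_n\in A_n$, depending only on $A_0,\dots,A_n$ and $\theta$, so that for all $s<t$*
$$\mathbb E\max_{s\le i,j\le t}d_X(w_i,w_j)\le840\Big(\max_{s\le i,j\le t}\mathcal H(A_i,A_j)+2\varepsilon_s\Big).$$

*Proof.* Use $d(i,j)=\mathcal H(A_i,A_j)+\varepsilon_i+\varepsilon_j$ for $i\ne j$. Take any $w_0\in A_0$, and choose $w_n\in A_n$ within $d(\psi(n),n)$ of $w_{\psi(n)}$ by a fixed rule. Then $d_X(w_i,w_j)\le d_\theta(i,j)$. $\square$

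**Theorem 14.** *Let $X$ be a complete metric space, and let $\Phi_n:X\to C(X)$, $n\in\mathbb N\cup\{\infty\}$, be $k$-contractions. Let $\sigma$ be a finite pseudometric on $\mathbb N\cup\{\infty\}$ such that, for some $M\ge1$ and all $i,j,w$,*
$$\mathcal H(\Phi_i(w),\Phi_j(w))\le M\big(1+d_X(o,w)\big)\sigma(i,j).\tag{14}$$
*Suppose that $\delta_n:=\sup_{m\ge n}\sigma(m,\infty)\to0$. Then, for every $\theta$, the sequence $w_n$ generated by Algorithm 8 converges to a fixed point $w_\infty$ of $\Phi_\infty$. Moreover,*
$$\Big(\mathbb E\sup_{m\ge n}d_X(w_m,w_\infty)^p\Big)^{1/p}\le C(\delta_n+\varepsilon_n)^{1/p}\qquad(n\in\mathbb N,\ 1\le p<\infty),\tag{15}$$
*where $C$ depends only on $k$, $M$, and upper bounds for $\delta_0$, $\varepsilon_0$ and $R_\infty(o)$. Stage $n$ uses $O(1+\log(\varepsilon_0/\varepsilon_n))$ Nadler steps.*

*Proof.* Let $n\ge1$ and $i=\psi(n)$. Since $R_i(w_i)\le\varepsilon_i$, (14) and Lemma 5 give
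$$R_n(w_i)\le M\big(1+d_X(o,w_i)\big)d(i,n),\qquad d_X(w_i,w_n)\le cR_n(w_i).\tag{16}$$
Consequently,
$$1+d_X(o,w_n)\le\big(1+d_X(o,w_i)\big)e^{cMd(i,n)}.$$
We have $D(s,t)\le2(\delta_s+\varepsilon_s)$ for $s\le t$, so Lemma 11 gives $d_\theta(0,n)\le40(\delta_0+\varepsilon_0)$. Also $d_X(o,w_0)\le cR_0(o)\le c(R_\infty(o)+M\delta_0)$. Multiplying along the path from $0$ to $n$, we obtain
$$1+d_X(o,w_n)\le\Lambda:=\big(1+cR_\infty(o)+cM\delta_0\big)e^{40cM(\delta_0+\varepsilon_0)}$$
for all $n$ and $\theta$. Summing (16) along paths in the tree now yields
$$d_X(w_m,w_{m'})\le cM\Lambda\,d_\theta(m,m')\qquad(m,m'\in\mathbb N).$$

By Theorem 12, the sequence $w_n$ is Cauchy for every $\theta$. Its limit is a fixed point of $\Phi_\infty$, because $R_\infty(w_n)\le\varepsilon_n+M\Lambda\delta_n\to0$.

Let $t\to\infty$ in (12) and use monotone convergence. This proves (15) for $p=1$, with $C=1680\,cM\Lambda$. The supremum in (15) never exceeds $2\Lambda\le C$, so the case $p>1$ follows. Finally, the starting residuals in (16) are uniformly bounded, and Lemma 5 gives the number of steps. $\square$

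**Theorem 15.** *Suppose that the data $(K_n,S_n,T_n,E_n,F_n)$, $n\in\mathbb N\cup\{\infty\}$, satisfy (A) with common constants. Define $\sigma$ by (5) and (6), or by (5) and (7) if $f$ is real-valued and uniformly continuous. Assume that $\sigma$ is finite and that $\delta_n=\sup_{m\ge n}\sigma(m,\infty)\to0$. Then, for every $\theta$, the sequence $w_n=(x_n,y_n,u_n,v_n)$ generated by Algorithm 8 converges strongly to a solution $w_\infty$ of (2), and*
$$\Big(\mathbb E\sup_{m\ge n}\|w_m-w_\infty\|_*^p\Big)^{1/p}\le C(\delta_n+\varepsilon_n)^{1/p}\qquad(n\in\mathbb N,\ 1\le p<\infty).\tag{17}$$
*The constant $C$ depends only on $\rho$, the constants in (A), and upper bounds for $\delta_0$, $\varepsilon_0$, $\|S(0,0)\|$, $\|T(0,0)\|$ and $R_\infty(0)$. In case (7) it also depends on bounds for $\operatorname{dist}(0,K)$ and the Lipschitz constant of $f$.*

*Proof.* By Lemma 6 and Theorem 14, it suffices to verify (14). Put $z=x-\rho S_j(x,v)$. Since $\|S_j(0,0)\|\le\|S(0,0)\|+\delta_0$, we have $\|z\|\le C_1(1+\|w\|_*)$ with $C_1$ independent of $j$ and $w$. By Lemma 2, the first factors of $\Phi_i(w)$ and $\Phi_j(w)$ are at distance at most
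$$\rho\|S_i(x,v)-S_j(x,v)\|+\|P_{K_i}^{f,\rho}z-P_{K_j}^{f,\rho}z\|.$$
Both terms are at most $C_2(1+\|w\|_*)\sigma(i,j)$. In case (6) this follows from the definitions. In case (7) we also use Lemma 3 and the bound $\operatorname{dist}(z,K_n)\le\|z\|+\operatorname{dist}(0,K)+\delta_0^2$.

The second factor is treated in the same way. The last two factors are controlled directly by (5). This completes the proof. $\square$

## 5. Optimality Theorems

In this section only the constraint set is perturbed. A *method* assigns to each finite sequence $K_0,\dots,K_n$ an $H$-valued random variable $y_n$ on a fixed probability space. There is no restriction on its memory or computing power.

The following example uses monodromy, a classical obstruction to continuous selections (see [11] for early examples of nonconvex multifunctions without such selections).

**Example 16.** For $\eta\in\{4^{-1},4^{-2},\dots\}$ and $\zeta\in\mathbb C$ with $\eta/2\le|\zeta|\le2\eta$, put
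$$A(\zeta)=\big\{e^{\mathrm i\eta(\arg\zeta+2\pi m+\beta)}:\ m\in\mathbb Z,\ |\beta|\le\pi\,|\log_2(|\zeta|/\eta)|\big\}.$$
This compact set does not depend on the branch of the argument. On the boundary of each annulus it is the whole unit circle. Let $A(\zeta)$ also be the unit circle for $\zeta=0$ and for $|\zeta|\ge1/2$.

On each annulus, the local Lipschitz constant of $A$ is at most $\eta(1+\pi/\ln2)/|\zeta|\le12$. Also $\mathcal H(A(\zeta),A(0))\le2\pi|\zeta|$. Hence $A$ is $12$-Lipschitz on $\mathbb C$.

Take $H=\mathbb C^2\cong\mathbb R^4$ and $f=0$, and put
$$S(x,v)=x,\quad T(y,u)=y-u,\quad E(x_1,x_2)=\{0\}\times A(x_1),\quad F\equiv\{0\},\quad K(\zeta)=\{\zeta\}\times\mathbb C.$$
Assumption (A) holds with $\mu_i=\gamma_i=\tau_2=1$, $\xi_1=12$ and $\tau_1=\xi_2=1/4$. The $y$-components of the solutions for $K(\zeta)$ are the points $(\zeta,\omega)$ with $\omega\in A(\zeta)$. For $K_n=K(\zeta_n)$, both $\mathcal H(K_i,K_j)$ and the distance (5)–(6) equal $|\zeta_i-\zeta_j|$.

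Fix $\eta$ as above and an integer $J\ge3$. Put $N=J/(2\eta)$ and $\zeta^{(l)}=\eta e^{2\pi\mathrm il/J}$ for $0\le l\le N$. For any points $\omega_l\in A(\zeta^{(l)})$,
$$\max_{l<N}|\omega_{l+1}-\omega_l|\le2\eta\quad\Longrightarrow\quad\omega_N=-\omega_0.\tag{18}$$
Indeed, $\omega_{l+1}/\omega_l=e^{2\pi\mathrm i\eta(m+1/J)}$ for an integer $m$ with $\eta|m+1/J|\le1/2$. Thus $|\omega_{l+1}-\omega_l|\ge4\eta|m+1/J|$, which forces $m=0$. Multiplying the $N$ ratios gives $\omega_N/\omega_0=e^{\pi\mathrm i}$.

**Theorem 17.** *Let $1\le p\le\infty$, let $\varepsilon_n\downarrow0$, and let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\varphi(t)\to0$ as $t\to0$. Suppose that a method for Example 16 has the following property. For every eventually constant sequence $(\zeta_n)$ in the unit disc, there is a random variable $y_\infty$, almost surely the $y$-component of a solution for $K(\zeta_\infty)$, such that*
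$$\|y_n-y_\infty\|_{L^p}\le\varphi(\delta_n+\varepsilon_n)\quad\text{for all }n,\qquad\text{where }\delta_n=\sup_{m\ge n}|\zeta_m-\zeta_\infty|.\tag{19}$$
*Then $p<\infty$, the method is not deterministic, and $\liminf_{t\to0}\varphi(t)/t^{1/p}>0$.*

*Proof.* Fix $\eta=4^{-j}$ with $\varphi(3\eta)\le1/2$. Let $J\ge3$, and choose $n$ with $\varepsilon_n\le\eta/(2J)$. For $0\le l\le N$, define the $l$th input sequence by
$$\zeta_m=\zeta^{(0)}\quad(m\le n),\qquad\zeta_{n+i}=\zeta^{(\min\{i,l\})}\quad(i\ge0).$$
Let $\omega_l\in A(\zeta^{(l)})$ be the second coordinate of the corresponding $y_\infty$.

Sequences $l$ and $l+1$ agree up to index $n+l$, so they produce the same $y_{n+l}$. For both of them, $\delta_{n+l}\le2\pi\eta/J$. Likewise, sequences $0$ and $N$ produce the same $y_n$, and both have $\delta_n\le2\eta$. By (19),
$$\|\omega_{l+1}-\omega_l\|_{L^p}\le2\varphi(7\eta/J),\qquad\|\omega_N-\omega_0\|_{L^p}\le2\varphi(3\eta)\le1.$$
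The second inequality gives $\mathbb P\{\omega_N=-\omega_0\}\le1/2$. By (18), some $l$ therefore satisfies
$$\mathbb P\{|\omega_{l+1}-\omega_l|>2\eta\}\ge\frac1{2N}=\frac\eta J.$$
The first inequality now yields
$$\varphi(7\eta/J)\ge\eta\,(\eta/J)^{1/p}\qquad\text{for all }J\ge3.$$
For $p=\infty$, this contradicts $\varphi(t)\to0$. For $p<\infty$, it gives the stated lower bound, since $\eta$ is fixed and $\varphi$ is nondecreasing. For a deterministic method, $y_\infty$ would be constant and (19) would hold with $p=\infty$. $\square$

By Theorem 15, Algorithm 8 satisfies (19) with $\varphi(t)=Ct^{1/p}$. For the distance (5)–(6), this one algorithm therefore has the optimal order for all finite $p$ simultaneously.

**Remark 18.** With the usual choice $\psi(n)=n-1$, Algorithm 8 need not even converge. In Example 16, Lemma 5 places $w_n$ within $c\varepsilon_n$ of a solution with $y$-component $(\zeta_n,\omega_n)$. It also gives
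$$|\omega_n-\omega_{n-1}|\le C'(|\zeta_n-\zeta_{n-1}|+\varepsilon_{n-1})$$
for a constant $C'$. Fix $J\ge\max\{3,4C'\}$. For $\eta=4^{-1},4^{-2},\dots$ in turn, hold $\zeta_n=\eta$ until $\varepsilon_n\le\eta/(2J)$, and then run through $\zeta^{(0)},\dots,\zeta^{(N)}$. Then $\zeta_n\to0$, but by (18) every run changes the sign of $\omega_n$.

**Theorem 19.** *There is a single-valued system (2) in $\mathbb R^2$ that satisfies (A) with equality in (3) and has the following property. No method converges in probability to the $y$-component of a solution for every Hausdorff convergent sequence of compact convex constraint sets.*

*Proof.* Let $f=0$, let $E$ and $F$ be the identity, and let $e=(0,1)$. Put $S(x,v)=x-v-e$ and $T(y,u)=y-u-e$. All constants equal $1$.

Take $z=y$ in the first inequality of (2) and $z=x$ in the second. Adding them gives $x=y$. The solutions are thus given by the maximizers of $\langle e,\cdot\rangle$ on $K$. If $K$ is the segment $K^s$ from $(-1,-s)$ to $(1,s)$ and $s\ne0$, the only maximizer is $(\operatorname{sign}s,|s|)$.

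Suppose that a method with the stated convergence property exists. Choose $-1=n_0<n_1<\cdots$ inductively, putting $K_n=K^{(-1)^j/j}$ for $n_{j-1}<n\le n_j$. The method converges on the sequence that stays at this set forever. We can therefore take $n_j$ so large that the first coordinate of $y_{n_j}$ is within $1/2$ of $(-1)^j$ with probability at least $3/4$.

Then $K_n\to K^0$, whereas $\mathbb P\{\|y_{n_{j+1}}-y_{n_j}\|\ge1\}\ge1/2$ for all $j\ge1$. This is a contradiction. $\square$

This argument is a sequential form of Bakushinskii's obstruction to regularization without a known noise level [12].

**Remark 20.** Our results compare with earlier ones as follows.

(i) The step-size conditions of [2, Theorems 11 and 12] imply (3), because $1-(1-2\rho\mu+\rho^2\gamma^2)^{1/2}\le\rho\mu$ when $\gamma\ge\mu$. Suppose that only $K$ is perturbed and that $f$ is uniformly continuous, as in [2, Theorem 12]. Then Theorem 15 solves the full multivalued system, with mean error
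$$O\Big(\sup_{m\ge n}\sqrt{\mathcal H(K_m,K)}+\varepsilon_n\Big).$$

(ii) Suppose that $\mathcal H(\Phi_i(w),\Phi_j(w))\le\sigma(i,j)$ for all $w$. Then the proof of Theorem 14 gives
$$\mathbb E\sup_{m\ge n}d_X(w_m,w_\infty)\le\frac{1680}{\sqrt k-k}\,(\delta_n+\varepsilon_n).$$
The linear stability that Lim [5] proved for fixed point sets is thus attained, in mean, by a single computed sequence, without the summability required in [6].

(iii) Unlike the iterations in [2, 6], Algorithm 8 stores earlier outputs and evaluates the distances $\sigma(i,j)$ between approximations. Its convergence holds for every $\theta$ and every admissible sequence of data. The mean estimates concern data that do not depend on $\theta$. We have not tried to optimize the numerical constants.

## References

[1] K.-Q. Wu and N.-J. Huang, "The generalised $f$-projection operator with an application," *Bulletin of the Australian Mathematical Society*, vol. 73, no. 2, pp. 307–317, 2006.

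[2] X. Li and X.-S. Li, "A new system of multivalued mixed variational inequality problem," *Abstract and Applied Analysis*, vol. 2014, 2014.

[3] A. M. Ostrowski, "The round-off stability of iterations," *Zeitschrift für Angewandte Mathematik und Mechanik*, vol. 47, pp. 77–81, 1967.

[4] S. B. Nadler Jr., "Multi-valued contraction mappings," *Pacific Journal of Mathematics*, vol. 30, pp. 475–488, 1969.

[5] T.-C. Lim, "On fixed point stability for set-valued contractive mappings with applications to generalized differential equations," *Journal of Mathematical Analysis and Applications*, vol. 110, pp. 436–441, 1985.

[6] S. Reich and A. J. Zaslavski, "Convergence of inexact iterative schemes for nonexpansive set-valued mappings," *Fixed Point Theory and Applications*, vol. 2010, Article ID 518243, 2010.

[7] V. Brattka, "A Galois connection between Turing jumps and limits," arXiv:1802.01355, 2018.

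[8] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," in *Proceedings of the 37th Annual Symposium on Foundations of Computer Science*, pp. 184–193, 1996.

[9] P. Indyk, A. Magen, A. Sidiropoulos, and A. Zouzias, "Online embeddings," in *APPROX/RANDOM 2010*, vol. 6302 of *Lecture Notes in Computer Science*, pp. 246–259, Springer, 2010.

[10] A. Gupta, I. Newman, Y. Rabinovich, and A. Sinclair, "Cuts, trees and $\ell_1$-embeddings of graphs," *Combinatorica*, vol. 24, no. 2, pp. 233–269, 2004.

[11] H. Hermes, "On continuous and measurable selections and the existence of solutions of generalized differential equations," *Proceedings of the American Mathematical Society*, vol. 29, pp. 535–542, 1971.

[12] A. B. Bakushinskii, "Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion," *USSR Computational Mathematics and Mathematical Physics*, vol. 24, no. 4, pp. 181–182, 1984.
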